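# Exact Rounding of Low-Rank Moment Matrices: A Compact Relaxation and the ∃ℝ-Hardness of Approximating Semidefinite Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a semidefinite relaxation whose low-rank feasible matrices can be rounded without any loss. Fix $\epsilon>0$. Given rational quadratic equations on the unit sphere of $\mathbb R^d$ and an integer $r$, our relaxation uses matrices of order $\mathrm{poly}(d)\,r^{1+\epsilon}$. Each feasible matrix of rank $\rho\le r$ is a convex combination of $\rho$ rank-one matrices that come from real solutions. The standard moment hierarchy needs all monomials of degree $\Theta(r)$ for such a guarantee. The construction covers rank-constrained problems with linear matrix inequalities and a spectral norm bound. As a consequence, it is hard for the existential theory of the reals ($\exists\mathbb R$) to decide whether a compact, strictly feasible semidefinite system of order $n$ has a rank-one solution or none of rank at most $n^{1-\epsilon}$. It is also $\exists\mathbb R$-hard to decide whether $m$ prescribed distances can be realized in $\mathbb R^3$ or require more than $m^{1/2-\epsilon}$ dimensions. All three exponents are optimal up to $\epsilon$. Our results concern exact rank and exact feasibility.

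## 1. Introduction

Rank constraints model low dimension and low complexity throughout optimization, and they are usually handled by relaxing and rounding. One solves a semidefinite relaxation, encourages its solution to have small rank, and tries to convert that solution into a feasible point. The last step is poorly understood. A matrix whose rank is only slightly too large may reveal nothing about the original problem, not even that it is feasible.

Bertsimas, Cory-Wright, and Pauphilet (2022) developed a matrix counterpart of mixed-integer optimization, in which projection matrices take the place of binary variables. They identified two obstacles along the way. First, it is difficult to round a relaxation while keeping both feasibility and the objective value. Second, rank-constrained semidefinite problems are $\exists\mathbb R$-complete, whereas cardinality-constrained linear problems lie in NP. Their hardness proof separates rank two from rank three. It thus leaves open the possibility that the second obstacle disappears once some extra rank is tolerated, so that mixed-integer solvers could at least approximate the minimum rank.

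In this paper, we address both issues with one theorem. We give a relaxation of order $n$ in which every feasible matrix of rank up to $n^{1-\epsilon}$ rounds exactly. It follows that the $\exists\mathbb R$ barrier persists even when the rank may be exceeded by a factor of $n^{1-\epsilon}$.

### 1.1. Scope of the Results

Formally, we study the problem

$$\min_{x\in\mathcal V}\ \psi(x),\qquad \mathcal V:=\{x\in\mathbb R^d:\ g_0(x)=g_1(x)=\dots=g_p(x)=0\},\tag{1}$$

where $g_0(x)=\|x\|^2-1$ and $\psi,g_1,\dots,g_p$ are rational polynomials of degree at most two. We let $L\ge d+p$ denote the encoding length of the constraints.

**Notation.** We write $[n]=\{1,\dots,n\}$. The symmetric and positive semidefinite matrices of order $n$ are denoted by $S^n$ and $S^n_+$, and the identity by $\mathbb I$. The Euclidean, Frobenius, and spectral norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_\sigma$.

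#### 1.1.1. Quadratically Constrained Quadratic Optimization

Any rational quadratically constrained problem with a known bound on $\|x\|$ can be put in the form (1). Squared slack variables turn inequalities into equations. One more slack variable places the feasible set on a sphere, which we then rescale.

#### 1.1.2. Mixed-Projection Conic Optimization

Let $\mathcal F$ be an affine map with symmetric matrix values, and let $\lambda,\eta\ge0$. For rational data, consider

$$\min_X\ \langle C,X\rangle+\eta\|X\|_F^2+\lambda\,\mathrm{Rank}(X)\quad\text{s.t.}\quad \mathcal F(X)\succeq0,\ \ \|X\|_\sigma\le M,\ \ \mathrm{Rank}(X)\le k.\tag{2}$$

This includes linear, second-order cone, and semidefinite constraints. Following Bertsimas et al. (2022), we introduce a symmetric matrix $Y$ and replace $\mathrm{Rank}(X)$ in the objective by $\mathrm{tr}(Y)$. The constraints become

$$Y^2=Y,\quad X=YX,\quad \mathrm{tr}(Y)+\tau^2=k,\quad \mathcal F(X)=UU^\top,\quad M^2\mathbb I-X^\top X=WW^\top .$$

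All variables are explicitly bounded, so Problem (2) is an instance of Problem (1).

#### 1.1.3. Euclidean Distance Embedding

A *realization* of a graph with edge lengths assigns a point of $\mathbb R^k$ to each vertex so that every edge has its prescribed length. Distinct vertices may receive the same point. Finding the least such $k$ is a rank minimization problem over Gram matrices.

### 1.2. Background and Literature Review

Our work draws on three areas: rank conditions for moment matrices, the complexity of rank minimization, and algebraic list decoding.

#### 1.2.1. Rank Conditions and Rounding

*Flat extensions:* The theorem of Curto and Fialkow (1996) shows that a positive semidefinite moment matrix whose rank stabilizes comes from a finitely supported measure. Henrion and Lasserre (2005) use it to extract optimizers, and Laurent and Mourrain (2009) extend it to sparse sets of monomials.

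*Conditions on the rank alone:* For $t\ge3$, Blekherman (2015) shows that a positive semidefinite moment matrix indexed by the monomials of degree $t$ comes from a measure if its rank is at most $3t-3$, and that this bound is sharp. Blekherman et al. (2017) study the corresponding threshold for other varieties. Handling rank $r$ within the standard hierarchy therefore takes $\binom{d+\Theta(r)}{d}$ rows.

*Rank reduction:* A feasible semidefinite system with $m$ equations has a solution of rank at most $\sqrt{2m}$ (Barvinok 1995, Pataki 1998). In particular, a realizable graph with $m$ edges is realizable in dimension at most $\sqrt{2m}$.

#### 1.2.2. The Complexity of Rank Minimization

*Exact rank:* The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial systems. It contains NP and was recently placed in the counting hierarchy (see Meiburg 2026), but it is not known to lie in the polynomial hierarchy. Exact rank problems are $\exists\mathbb R$-complete in several settings (Buss et al. 1999, Schaefer 2013, Bertsimas et al. 2022, Majumdar 2026).

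*Approximate rank:* Hardt et al. (2014) prove that positive semidefinite matrix completion is NP-hard to approximate within factors below two. Chawin and Haviv (2025) obtain NP-hardness of rank $k$ versus rank $2^{(1-o(1))k/2}$ for large constant $k$, even with small errors in the entries. Guruswami et al. (2026) use Boolean moment matrices to obtain growing, subpolynomial gaps over finite fields. All these reductions start from discrete problems. We know of no earlier $\exists\mathbb R$-hardness result with a polynomial gap in the rank.

#### 1.2.3. Origins of the Technique

Interpolating a differential equation and solving it through its separant is the method used to list decode multiplicity codes (Kopparty 2015). Our use of it is closest to the expander construction of Kalev and Ta-Shma (2022). Requiring moments to be low-degree polynomials in an evaluation point also underlies recent polynomial-factor NP-hardness proofs for lattice problems. To our knowledge, these began with a 2026 OpenAI reduction for the closest vector problem; see also Hair and Sahai (2026). Our monomials form a hyperbolic cross, as in Sauer's (2018) version of Prony's method, and Lemma 2 adapts the usual flat extension argument. The new step is to combine these tools to show that a low-rank matrix comes from a measure on a continuous set of high dimension.

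### 1.3. Contributions and Structure

We make three contributions. First, we give a relaxation of order $\mathrm{poly}(d)\,r^{1+\epsilon}$ that is exact on all matrices of rank at most $r$ (Theorem 1). Second, we prove that approximating semidefinite rank within $n^{1-\epsilon}$ is $\exists\mathbb R$-hard (Theorem 2). Third, we prove the analogous result for distance embedding, with an exponent that matches Barvinok's bound up to $\epsilon$ (Theorem 3).

Section 2 presents the relaxation, and Section 3 proves that its low-rank points decompose. Section 4 derives the consequences for rounding and complexity. The size estimates and the distance gadgets appear in the appendix.

## 2. A Compact Moment Relaxation

In this section, we state our main result and describe the formulation behind it.

### 2.1. A Decomposition Theorem

**Theorem 1.** *For every $\epsilon>0$ there is a constant $c$ with the following property. Given $\mathcal V$ as in (1) and an integer $r\ge1$, one can compute in deterministic time polynomial in $L$ and $r$ a system of homogeneous linear equations with integer coefficients. It defines a subspace $\mathcal L\subseteq S^n$ which, together with a polynomial map $f:\mathbb R^d\to\mathbb R^n$, satisfies the following.*

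*(a) We have $r<n\le c\,d^{c}r^{1+\epsilon}$. There are at most $cL^cr^{2+\epsilon}$ equations, each of sparse encoding length at most $cL^cr^{\epsilon}$.*

*(b) The first $d+1$ entries of $f(x)$ are $(1,x/3)$. For $x\in\mathcal V$, we have $\|f(x)\|_\infty\le1$ and $f(x)f(x)^\top\in\mathcal L$.*

*(c) Every $Z\in\mathcal L\cap S^n_+$ of rank $\rho\le r$ can be written as*

$$Z=\sum_{a=1}^{\rho}w_a\,f(x_a)f(x_a)^\top\qquad\text{with } w_a>0\text{ and } x_a\in\mathcal V.$$

**Remark 1.** The bound on $n$ cannot be improved to $\mathrm{poly}(d)\,r^{1-\delta}$ for any $\delta>0$. Otherwise, some $r=\mathrm{poly}(d)$ would give $n\le r$, and (c) would hold on all of $\mathcal L\cap S^n_+$. Taking $\mathcal V=\{\pm d^{-1/2}\}^d$ would then give a semidefinite formulation of the cut polytope of polynomial size. Lee et al. (2015) prove that no such formulation exists.

### 2.2. Moving Coordinates

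We move the point $x$ along a linear flow and observe it at several times. At each time, we record high-degree moments of only a constant number of coordinates. The flow ties these partial views together.

Fix an integer $q\ge2$, which will depend only on $\epsilon$. By adding variables that are constrained to be zero, we may assume $d\ge q$. Set

$$h=\big\lceil(2\,q!\,d^2r)^{1/(q-1)}\big\rceil,\qquad D=2dh,\qquad T=dD,\qquad R=(D+1)^q .$$

These choices give

$$\binom{h+q}{q}>\frac{h^q}{q!}\ge rT\qquad\text{and}\qquad R>2r.\tag{3}$$

Let $J$ be the shift matrix, with $(Jz)_j=z_{j+1}$ for $j<d$ and $(Jz)_d=0$. Define the mutually inverse linear maps

$$z^s(x)=\tfrac13\exp(sJ)\,x,\qquad \xi^s(z)=3\exp(-sJ)\,z,$$

and set $\xi^s_0=1$. Their coefficients are rational polynomials in $s$ of degree less than $d$. For $P\in\mathbb R[z_1,\dots,z_d]$, let

$$\dot P=\sum_{j<d}z_{j+1}\frac{\partial P}{\partial z_j},\qquad\text{so that}\qquad \frac{\mathrm d}{\mathrm ds}P(z^s(x))=\dot P(z^s(x)).$$

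The sample times are $\mathcal T=\{0,1/T,\dots,(T-1)/T\}$, and $(\ell_s)_{s\in\mathcal T}$ are their Lagrange interpolation polynomials.

### 2.3. The Formulation

We call $z_1,\dots,z_q$ the *head* variables and the others the *tail* variables. A *head polynomial* involves only head variables. The monomial $z^\alpha$ has *weight* $\prod_{j\le q}(\alpha_j+1)$ and *tail degree* $\sum_{j>q}\alpha_j$. Let

$$\mathcal C=\{\text{monomials of weight}\le R\text{ and tail degree}\le2\},\qquad \mathcal M=\mathcal C\cup z_1\mathcal C\cup\dots\cup z_d\,\mathcal C .$$

The set $\mathcal C$ is closed under taking divisors. It contains every monomial of degree at most $D$ and tail degree at most two. Every element of $\mathcal M$ other than $1$ has the form $z_i\mu$ with $\mu\in\mathcal C$.

We index rows and columns by $\mathcal T\times\mathcal M$, starting with $(0,1),(0,z_1),\dots,(0,z_d)$, and define

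$$f_{s,\mu}(x)=\mu(z^s(x)).$$

We write $Z[s,\mu;t,\nu]$ for the entries of $Z$ and extend this notation bilinearly to $\mathrm{span}\,\mathcal M$. We also write $g_b(x)=\sum_{i,j=0}^dG^b_{ij}x_ix_j$, where $x_0=1$.

The subspace $\mathcal L$ is defined by three families of equations, imposed for all $s,t\in\mathcal T$:

$$Z[s,\xi_i^s\mu;\,t,\nu]=Z[s,\mu;\,t,\xi_i^t\nu],\tag{4}$$

$$\sum_{i,j=0}^d G^b_{ij}\,Z[s,\xi^s_i\mu;\,s,\xi^s_j\nu]=0,\tag{5}$$

$$Z[s,\dot\mu;\,t,\nu]=\sum_{s'\in\mathcal T}\ell'_{s'}(s)\,Z[s',\mu;\,t,\nu].\tag{6}$$

In (4), we take $i\in[d]$ and $\mu,\nu\in\mathcal C$. In (5), we take $0\le b\le p$ and $\mu,\nu\in\mathcal C$. In (6), we take $\nu\in\mathcal M$ and all monomials $\mu$ of degree at most $D$ and tail degree at most one. For such $\mu$, the polynomial $\dot\mu$ lies in $\mathrm{span}\,\mathcal C$.

*Proof of Theorem 1(b).* Let $x\in\mathcal V$ and $Z=f(x)f(x)^\top$. Since $\|\exp(sJ)\|_\sigma<3$ for $s\in[0,1]$, we have $\|f(x)\|_\infty\le 1$. Equations (4) and (5) hold because $\xi^s(z^s(x))=x$ and $g_b(x)=0$. If $\deg\mu\le D$, then $s\mapsto\mu(z^s(x))$ is a polynomial of degree less than $T$. It equals its interpolant on $\mathcal T$, and differentiating this identity gives (6). ∎

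Part (a) is a counting argument, which we defer to Appendix A.1.

## 3. From Low-Rank Matrices to Feasible Points

In this section, we prove Theorem 1(c). We find a common eigenvector of the operators that multiply by $z_1,\dots,z_d$. Its eigenvalues give a point of $\mathcal V$, and removing that point lowers the rank by one.

Throughout, $Z\in\mathcal L\cap S^n_+$ has rank $\rho$ with $1\le\rho\le r$. We write $Z$ as the Gram matrix of vectors $v_s(\mu)$ that span $\mathbb R^\rho$. We extend each $v_s$ linearly to $\mathrm{span}\,\mathcal M$ and set $\mathcal W_s=v_s(\mathrm{span}\,\mathcal C)$. A polynomial $P$ is *null* if $v_s(P)=0$ for every $s\in\mathcal T$.

### 3.1. Multiplication Operators

**Lemma 1.** *The following statements hold.*

*(a) Fix $s\in\mathcal T$. For $i\in[d]$, the rule $M_iv_s(P)=v_s(z_iP)$, $P\in\mathrm{span}\,\mathcal C$, defines a linear map $M_i:\mathcal W_s\to\mathbb R^\rho$. It satisfies $\langle M_iw,w'\rangle=\langle w,M_iw'\rangle$ for $w,w'\in\mathcal W_s$.*

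*(b) The vector $u=v_s(1)$ is nonzero and does not depend on $s$.*

*(c) If $P$ is null, with degree at most $D$ and tail degree at most one, then $\dot P$ is null.*

*(d) If $P$ is null, the degrees of $A$ and $P$ sum to at most $D$, and their tail degrees sum to at most two, then $AP$ is null.*

*Proof of Lemma 1.* For $P\in\mathrm{span}\,\mathcal C$, equation (5) with $b=0$ gives

$$\sum_{i=1}^d\|v_s(\xi_i^sP)\|^2=\|v_s(P)\|^2 .$$

The forms $\xi^s_1,\dots,\xi^s_d$ span all linear forms. Hence $v_s(P)=0$ implies $v_s(z_iP)=0$, and $M_i$ is well defined. Its symmetry follows from (4) with $t=s$. This proves (a). Applying it one variable at a time to each monomial of $A$ proves (d).

Since the Gram vectors span $\mathbb R^\rho$, equation (6) says that

$$v_s(\dot\mu)=\sum_{s'}\ell'_{s'}(s)\,v_{s'}(\mu).$$

This proves (c). For $\mu=1$, it shows that the derivative of the interpolant of $s\mapsto v_s(1)$ vanishes at $T$ points, so the interpolant is constant. If $u$ were zero, then (a) and induction on the degree would make every $v_s(\mu)$ zero, contradicting $\rho\ge1$. ∎

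At a fixed time, the rank bound forces the head operators to have an invariant subspace.

**Lemma 2.** *Fix $s\in\mathcal T$. There is a subspace $\mathcal H_0\subseteq\mathcal W_s$ containing $u$ such that $\mathcal H:=\mathcal H_0+\sum_{i=1}^dM_i\mathcal H_0$ is contained in $\mathcal W_s$, and:*

*(a) $M_1,\dots,M_q$ leave $\mathcal H_0$ invariant, and $M_iM_j=M_jM_i$ on $\mathcal H_0$ for all $i\in[d]$ and $j\in[q]$;*

*(b) $M_1,\dots,M_q$ restrict to commuting self-adjoint operators on $\mathcal H$.*

*Proof of Lemma 2.* We scan the head monomials in graded lexicographic order $\prec$ and build a set $\mathcal B$. We add $\mu$ to $\mathcal B$ if all its proper divisors are already in $\mathcal B$ and $v_s(\mu)$ is not in the span of the vectors selected so far.

The selected vectors are independent, so $|\mathcal B|\le r$ at all times. The weight of a head monomial is its number of divisors. Thus every monomial whose vector is examined has weight at most $r+1\le R$, and that vector is defined. The set $\mathcal B$ contains $1$ and is closed under taking divisors. Its elements have weight at most $r$, so $z_i\mathcal B\subseteq\mathcal C$ for all $i\in[d]$, by (3).

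Let $\mathcal B^+=\mathcal B\cup z_1\mathcal B\cup\dots\cup z_q\mathcal B$. We claim that

$$v_s(\mu)\in\mathrm{span}\{v_s(\beta):\beta\in\mathcal B,\ \beta\preceq\mu\}\qquad\text{for all }\mu\in\mathcal B^+ .$$

We argue by induction along $\prec$. If all proper divisors of $\mu$ are in $\mathcal B$, the claim holds by construction. Otherwise, $\mu=z_i\nu$ with $\nu\notin\mathcal B$, and also $\mu=z_j\beta$ with $\beta\in\mathcal B$. Then $i\ne j$, so $\nu=z_j(\beta/z_i)\in\mathcal B^+$. By induction, $v_s(\nu)$ is a combination of vectors $v_s(\beta')$ with $\beta'\in\mathcal B$ and $\beta'\prec\nu$. Applying $M_i$ writes $v_s(\mu)$ as a combination of the vectors $v_s(z_i\beta')$. Each $z_i\beta'$ lies in $\mathcal B^+$ and precedes $\mu$, so the claim follows.

Let $\mathcal H_0=v_s(\mathrm{span}\,\mathcal B)$. The claim shows that $\mathcal H_0$ is invariant under $M_1,\dots,M_q$. Since $z_i\mathcal B\subseteq\mathcal C$, we have $\mathcal H\subseteq\mathcal W_s$ and

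$$M_iM_jv_s(\beta)=v_s(z_iz_j\beta)=M_jM_iv_s(\beta)\qquad\text{for }\beta\in\mathcal B.$$

This proves (a).

For $w\in\mathcal H_0$ and $j,j'\in[q]$, part (a) gives $M_jM_iw=M_iM_jw\in\mathcal H$. It also gives $M_jM_{j'}M_iw=M_iM_jM_{j'}w$, which is symmetric in $j$ and $j'$. Together with Lemma 1(a), this proves (b). ∎

### 3.2. A Differential Equation for the Remaining Variables

We now use the rank bound a second time. It forces a polynomial relation among the head variables, and differentiating this relation determines the other variables.

**Lemma 3.** *There are an index $l\le q$ and polynomials $\sigma,P_1,\dots,P_{d-l}\in\mathbb R[z_1,\dots,z_l]$ such that $\deg\sigma<h$, the polynomial $\sigma$ is not null, and each*

$$E_j:=\sigma^{2j-1}z_{l+j}-P_j,\qquad 1\le j\le d-l,$$

*is null. Both terms of $E_j$ have degree at most $(2j-1)(h-1)+1\le D$.*

*Proof of Lemma 3.* The map $P\mapsto(v_s(P))_{s\in\mathcal T}$ takes values in a space of dimension at most $rT$. By (3), some nonzero head polynomial of degree at most $h$ is null. Let $Q$ be such a polynomial of least degree. It is not constant, because $u\ne0$. Let $z_l$ be the variable of largest index in $Q$, and set $\sigma=\partial Q/\partial z_l$. Then $\sigma$ is nonzero and has smaller degree than $Q$, so it is not null.

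If $l=d$, we are done. Otherwise, $\dot Q=\sigma z_{l+1}-P_1$ for some $P_1\in\mathbb R[z_1,\dots,z_l]$ of degree at most $h$. By Lemma 1(c), $E_1=\dot Q$ is null.

Suppose that $E_j$ has been constructed and that $l+j<d$. Differentiating $E_j$ and substituting $\sigma^{2j-1}z_{l+j}=E_j+P_j$ gives

$$\sigma^2\dot E_j=\sigma^{2j+1}z_{l+j+1}+(2j-1)\sigma\dot\sigma E_j+\sigma\big((2j-1)P_j\dot\sigma-\sigma\dot P_j\big).$$

The expression in the last parentheses has degree at most $2j(h-1)+1$. It has the form $Az_{l+1}+B$ with $A,B\in\mathbb R[z_1,\dots,z_l]$. Set $P_{j+1}=-AP_1-\sigma B$. Using $\sigma z_{l+1}=E_1+P_1$, we obtain

$$E_{j+1}=\sigma^2\dot E_j-(2j-1)\sigma\dot\sigma E_j-AE_1.\tag{7}$$

The polynomial $P_{j+1}$ and the three products in (7) have degree at most $(2j+1)(h-1)+1\le D$. The polynomials $E_1$, $E_j$, and $\dot\sigma$ have tail degree at most one, and $\dot E_j$ has tail degree at most two. By Lemma 1(c) and (d), all three products are null. ∎

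**Lemma 4.** *For some $s\in\mathcal T$, there are a nonzero $e\in\mathcal H_0$ and a point $z^\star\in\mathbb R^d$ such that $M_ie=z_i^\star e$ for all $i\in[d]$.*

*Proof of Lemma 4.* Choose $s$ with $v_s(\sigma)\ne0$, and apply Lemma 2. For a head polynomial $A$, let $A(M)$ denote the operator $A(M_1,\dots,M_q)$ on $\mathcal H$. Multiplying by one variable at a time gives

$$v_s(A)=A(M)u\ \text{ if }\deg A\le D,\qquad v_s(Az_i)=A(M)M_iu\ \text{ if }\deg A<D.$$

The space $\mathcal H$ is an orthogonal sum of joint eigenspaces of $M_1,\dots,M_q$. Since $\sigma(M)u\ne0$, there is a joint eigenvalue $a\in\mathbb R^q$, with eigenprojector $\Pi$, such that $\sigma(a)\neq0$ and $e:=\Pi u\ne0$.

The projector $\Pi$ is a polynomial in $M_1,\dots,M_q$. By Lemma 2(a), it follows that $e\in\mathcal H_0$ and that $M_ie=\Pi M_iu$ for every $i\in[d]$.

For $i\le l$, we have $M_ie=a_ie$. For $i=l+j$, Lemma 3 gives $\sigma(M)^{2j-1}M_iu=P_j(M)u$. Applying $\Pi$ yields

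$$\sigma(a)^{2j-1}M_ie=P_j(a)\,e,$$

and we may divide by $\sigma(a)^{2j-1}$. ∎

### 3.3. Removing One Point at a Time

An eigenvector found at a single time extends to all times through the equations (4).

**Lemma 5.** *Let $e\in\mathcal W_s$ be a unit vector with $M_ie=z_i^\star e$ for all $i\in[d]$. Set $x^\star=\xi^s(z^\star)$ and $w=\langle u,e\rangle^2$. Then $x^\star\in\mathcal V$ and $w>0$. Moreover, $Z-wf(x^\star)f(x^\star)^\top$ belongs to $\mathcal L\cap S^n_+$ and has rank $\rho-1$.*

*Proof of Lemma 5.* Write $e=v_s(B)$ with $B\in\mathrm{span}\,\mathcal C$. Then $v_s(\xi_i^sB)=x_i^\star e$ for all $i$. Equation (5), applied to the pair $(B,B)$, gives $g_b(x^\star)=0$ for every $b$. Hence $x^\star\in\mathcal V$.

For $t\in\mathcal T$ and $\nu\in\mathcal C$, equation (4) gives

$$\langle e,v_t(\xi_i^t\nu)\rangle=\langle v_s(\xi^s_iB),v_t(\nu)\rangle=x_i^\star\langle e,v_t(\nu)\rangle .$$

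Taking linear combinations over $i$, we get $\langle e,v_t(z_j\nu)\rangle=z^t_j(x^\star)\langle e,v_t(\nu)\rangle$. By induction on the degree and Lemma 1(b),

$$\langle e,v_t(\nu)\rangle=f_{t,\nu}(x^\star)\,\langle e,u\rangle\qquad\text{for all }(t,\nu)\in\mathcal T\times\mathcal M.\tag{8}$$

The Gram vectors span $\mathbb R^\rho$, so $\langle e,u\rangle\ne0$. By (8), $Z-wf(x^\star)f(x^\star)^\top$ is the Gram matrix of their projections onto $e^\perp$. It is therefore positive semidefinite of rank $\rho-1$. It lies in $\mathcal L$ by Theorem 1(b). ∎

*Proof of Theorem 1(c).* The case $\rho=0$ is trivial. For $\rho\ge1$, normalize the vector from Lemma 4, apply Lemma 5, and use induction on $\rho$. ∎

## 4. Consequences for Rounding and Complexity

In this section, we first use Theorem 1 as a rounding procedure and then as a reduction.

### 4.1. Rounding Without Loss

By Theorem 1(b), there is a rational matrix $\Psi$ with $\psi(x)=\langle\Psi,f(x)f(x)^\top\rangle$. Consider the relaxation

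$$\min\ \langle\Psi,Z\rangle\quad\text{s.t.}\quad Z\in\mathcal L,\quad Z\succeq0,\quad Z_{11}=1.\tag{9}$$

**Corollary 1.** *If $Z$ is feasible for (9) and has rank at most $r$, then some point $x_a\in\mathcal V$ in its decomposition satisfies $\psi(x_a)\le\langle\Psi,Z\rangle$. Hence, for every $\rho\in[r]$, adding the constraint $\mathrm{Rank}(Z)\le\rho$ to (9) gives exactly the optimal value of Problem (1).*

*Proof of Corollary 1.* We have $\sum_aw_a=Z_{11}=1$ and $\langle\Psi,Z\rangle=\sum_aw_a\psi(x_a)$. Conversely, each $x\in\mathcal V$ gives a feasible rank-one matrix of value $\psi(x)$. ∎

The proof of Theorem 1 yields the following procedure.

> **Algorithm 1: Exact rounding**
>
> **Require:** $Z\in\mathcal L\cap S^n_+$ with $\mathrm{Rank}(Z)\le r$.
>
> **While** $Z\ne0$:
> 1. Compute Gram vectors of $Z$ and, for each $s\in\mathcal T$, the space $\mathcal H_0$ of Lemma 2.
> 2. For each $s$, compute an orthonormal basis of $\mathcal H_0$ made of joint eigenvectors of $M_1,\dots,M_q$.
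> 3. Select a basis vector $e$ that is an eigenvector of all of $M_1,\dots,M_d$.
> 4. Output the pair $(w,x^\star)$ of Lemma 5, and set $Z\leftarrow Z-wf(x^\star)f(x^\star)^\top$.

The vectors $\beta(M)u$, $\beta\in\mathcal B$, span $\mathcal H_0$, so its joint eigenspaces are lines. Step 3 therefore succeeds by Lemma 4. In exact real arithmetic, the algorithm uses polynomially many arithmetic operations and symmetric eigendecompositions.

Corollary 1 does not assert that (9) has an optimal solution of low rank. As we show next, deciding whether a feasible point of low rank exists is hard.

### 4.2. On the Complexity of Approximating Rank

We reduce from the following problem (Schaefer 2013, Lemma 3.9).

**Proposition 1.** *It is $\exists\mathbb R$-complete to decide whether given integer polynomials of degree at most two have a common zero in the closed unit ball.*

After adding a slack variable, this is the problem of deciding whether $\mathcal V\ne\emptyset$.

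**Theorem 2.** *Fix $\epsilon\in(0,1)$. Let $\mathcal A\subseteq\{X\in S^N:\mathrm{tr}(X)=N\}$ be an affine space that contains $\mathbb I$ and is given by rational equations. Under deterministic polynomial-time many-one reductions, it is $\exists\mathbb R$-hard to distinguish between the following cases:*

*(i) $\mathcal A\cap S^N_+$ contains a matrix of rank one;*

*(ii) every matrix in $\mathcal A\cap S^N_+$ has rank greater than $N^{1-\epsilon}$.*

*Proof of Theorem 2.* Apply Theorem 1 with $\epsilon/2$ in place of $\epsilon$, and with an integer $r\ge(3cL^c)^{2/\epsilon}$ that is polynomial in $L$. Let $N=2n+1$. Then $N\le r^{1+\epsilon}$, so $N^{1-\epsilon}\le r$.

Let $Z$ and $\Theta$ be the first two diagonal blocks of $X$, each of order $n$, and write $\theta=\Theta_{11}$. We define $\mathcal A$ by $\mathrm{tr}(X)=N$ and

$$\Theta=\theta\,\mathbb I,\qquad Z-\theta\,\mathbb I\in\mathcal L,\qquad Z_{11}=1.\tag{10}$$

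The identity satisfies these equations.

If $x\in\mathcal V$, then $yy^\top\in\mathcal A$ for $y=\big(f(x),\,0,\,\sqrt{N-\|f(x)\|^2}\big)$. Thus (i) holds.

Now let $\mathcal V=\emptyset$, and let $X\succeq0$ satisfy (10). If $\theta>0$, then $\mathrm{Rank}(X)\ge n>r$. If $\theta=0$, then $Z$ is a nonzero element of $\mathcal L\cap S^n_+$, and Theorem 1(c) gives $\mathrm{Rank}(Z)>r$. Thus (ii) holds. ∎

We make three comments on this result.

- Since mixed-integer linear feasibility is in NP, no polynomial-time algorithm with an oracle for it can approximate the minimum rank within $N^{1-\epsilon}$, unless $\exists\mathbb R\subseteq\mathrm P^{\mathrm{NP}}$. The same oracle minimizes cardinality over a rational polyhedron exactly.
- The instances are strictly feasible and satisfy $\|X\|_\sigma\le N$. Hence neither Slater's condition nor a spectral norm bound removes the barrier.
- The exponent is optimal up to $\epsilon$, because the identity is feasible and has rank $N$.

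### 4.3. Minimum Dimension Distance Embedding

The barrier also appears in the distance problem from which Bertsimas et al. (2022) derived exact hardness (proof deferred to Appendix A.2).

**Theorem 3.** *Fix $\epsilon\in(0,1/2)$. Consider graphs with $m$ edges, each of length $1$ or $2$, that have a realization in some Euclidean space. It is $\exists\mathbb R$-hard to distinguish those with a realization in $\mathbb R^3$ from those with no realization in dimension at most $m^{1/2-\epsilon}$.*

By Barvinok's bound, every such graph has a realization in dimension at most $\sqrt{2m}$. The exponent $1/2$ therefore cannot be increased.

### 4.4. The Role of the Semidefinite Cone

Without a conic constraint, a little slack in the rank changes the picture. The next observation combines a standard comparison of real and complex rank with a theorem of Koiran (1996). That theorem states that, under the Generalized Riemann Hypothesis (GRH), complex solvability of integer polynomial systems lies in the class AM.

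**Proposition 2.** *Assume GRH. Given a rational affine space of real matrices and an integer $k$, distinguishing minimum rank at most $k$ from minimum rank greater than $2k$ reduces to a problem in AM.*

*Proof of Proposition 2.* Ask whether the defining equations have a solution $UV^\top$, where $U$ and $V$ are complex matrices with $k$ columns. If the minimum real rank is at most $k$, they do. If they do, then the real part of $UV^\top$ is a real solution of rank at most $2k$. ∎

In particular, under GRH, this gap problem for unconstrained matrix completion is not $\exists\mathbb R$-hard unless $\exists\mathbb R\subseteq\mathrm{AM}$. Table 1 summarizes the comparison.

**Table 1.** Cardinality and rank under rational linear equations.

| Quantity minimized | Exact problem | With slack |
|---|---|---|
| Cardinality of a vector | NP-complete | In NP |
| Rank of a general matrix | $\exists\mathbb R$-complete | In AM at factor $2$, under GRH |
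| Rank of a positive semidefinite matrix of order $N$ | $\exists\mathbb R$-complete | $\exists\mathbb R$-hard at factor $N^{1-\epsilon}$ |

## 5. Conclusion

We have shown that bounded quadratically constrained problems admit semidefinite relaxations that are exact up to rank $r$ and have order nearly linear in $r$. This gives a rounding procedure that keeps both feasibility and the objective value. It also shows that semidefinite rank minimization remains $\exists\mathbb R$-hard when the rank may be exceeded by a factor of $N^{1-\epsilon}$.

Our construction has large constants, and we prove no stability bound for matrices that are only nearly feasible or nearly of low rank. Such bounds, under suitable conditioning assumptions, would be needed for numerical use. We also leave open whether $\mathbb R^3$ can be replaced by the plane in Theorem 3.

## Appendix A. Omitted Proofs

### A.1. Proof of Theorem 1(a)

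Implicit constants in this proof depend only on $q$. The number of head monomials of weight at most $R$ is at most

$$\sum_{a_1,\dots,a_{q-1}\in[R]}\frac{R}{a_1\cdots a_{q-1}}\le R(1+\ln R)^{q-1}.$$

There are at most $(d+1)^2$ tail monomials of degree at most two, and $|\mathcal M|\le(d+1)|\mathcal C|$. Since $h=O(d^2r^{1/(q-1)})$, we obtain

$$n\le T(d+1)^3R(1+\ln R)^{q-1}=O(d^{\,q+6}h^{\,q+2})=O\big(d^{\,3q+10}\,r^{1+3/(q-1)}\big).$$

Also $n\ge R>r$, because $\mathcal C$ contains $1,z_1,\dots,z_1^{R-1}$.

The families (4)–(6) contain at most $(d+p+2)n^2$ equations. Each equation involves at most $(d+1)^2+T$ entries of $Z$. Its coefficients are formed from the entries of $G^b$ and $\exp(-sJ)$, the numbers $\ell'_{s'}(s)$, and integers bounded by $D$. They have bit length polynomial in $T$ and $L$, with an exponent that does not depend on $q$. An index takes $O(\log n)=O(T)$ bits. After clearing denominators, each equation therefore has encoding length $O((TL)^{c_0})$, where $c_0$ is an absolute constant.

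Since $T=O(d^4r^{1/(q-1)})$, all the stated bounds hold once $q-1\ge\max(6,c_0)/\epsilon$. The equations can be listed in time polynomial in their total length. The polynomials $f_{s,\mu}$ never need to be expanded in the variables $x$. ∎

### A.2. Proof of Theorem 3

We first show that distance constraints can simulate arbitrary linear equations on a Gram matrix. The last step uses a grid version of the braced parallelogram from linkage theory (see Kapovich and Millson 2002).

**Lemma A.1.** *Consider a system on $X\in S^N_+$ consisting of $X_{11}=1$ and $K$ homogeneous linear equations with integer coefficients, each of sparse encoding length at most $\Lambda$. One can construct in polynomial time a graph with $O(N^2+K\Lambda^2)$ edges, with lengths in $\{0,1,2\}$, such that:*

*(a) a solution of rank $\rho$ whose diagonal entries are at most one gives a realization in $\mathbb R^{2\rho+1}$;*

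*(b) a realization in $\mathbb R^\rho$ gives a solution of rank at most $\rho$.*

*Proof of Lemma A.1.* We build a system of linear equations in vector variables, some of which are required to be unit vectors, and then convert it into a graph. For part (a), we give each variable an intended value of norm at most one in $\mathbb R^\rho\oplus\mathbb R^\rho\oplus\mathbb R$.

*Step 1: Inner products.* Introduce variables $v_1,\dots,v_N$, with $v_1$ a unit vector, and variables $y_{ij}$ for $i\le j$. The intended $v_i$ are Gram vectors of $X$ in the first summand, and the intended $y_{ij}$ is $X_{ij}v_1$.

Let $\mathsf U(a,b,c)$ be the requirement that the four vectors $a\pm b\pm c$ equal new unit variables. Averaging their squared norms shows that it implies $\|a\|^2+\|b\|^2+\|c\|^2=1$. Conversely, it can be satisfied whenever $a,b,c$ are pairwise orthogonal and obey this identity.

For each pair $i\le j$, abbreviate

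$$a_\pm=\tfrac14(v_i\pm v_j),\qquad b_\pm=\tfrac14(y_{ij}\mp v_1).$$

Introduce new variables $\tilde b_\pm$, $c_\pm$, and $c$. For both signs, impose

$$\mathsf U(b_\pm,0,c_\pm),\qquad \mathsf U(\tilde b_\pm,0,c_\pm),\qquad \mathsf U(a_\pm,\tilde b_\pm,c).$$

These conditions force $\|\tilde b_\pm\|=\|b_\pm\|$, and hence $\|a_+\|^2+\|b_+\|^2=\|a_-\|^2+\|b_-\|^2$. Expanding, this is equivalent to

$$\langle v_i,v_j\rangle=\langle y_{ij},v_1\rangle.\tag{11}$$

The intended values satisfy (11), and $a_\pm,b_\pm$ have norm at most $1/2$. We can therefore meet all six conditions by letting $\tilde b_\pm$ be the copy of $b_\pm$ in the second summand and choosing $c_\pm,c$ in the third.

*Step 2: Linear equations.* Replace each equation $\sum\gamma_{ij}X_{ij}=0$ by the vector equation $\sum\gamma_{ij}y_{ij}=0$. The intended values satisfy it. Conversely, by (11), it implies the original equation for the Gram matrix of the $v_i$.

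Expand the coefficients in binary and divide by $2^{2\Lambda}$. The left side becomes a sum of at most $\Lambda$ terms $\pm2^{-k}y_{ij}$, with $\Lambda\le k\le2\Lambda$. Introduce variables for the successive halves and for the partial sums. This produces $O(\Lambda^2)$ equations, each with at most three terms and coefficients in $\{\pm1,\pm2\}$. All intended values still have norm at most one.

*Step 3: Unit vectors.* In dimension at least two, every vector of norm at most one is a sum of two unit vectors. Replace each variable that is not required to be a unit vector by a sum of two new unit variables. After clearing the denominator $4$, every equation has the form

$$\delta_1u_1+\dots+\delta_tu_t=0,\qquad \delta\in\{\pm1\}^t.\tag{12}$$

Here the $u_i$ are unit variables, possibly repeated, and $t$ is bounded by an absolute constant.

*Step 4: Distances.* Create a vertex $o$. For each unit variable $u$, create a vertex $[u]$ and join it to $o$ by an edge of length one. The value of $u$ is the vector from $o$ to $[u]$.

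For each equation (12), add a copy of the grid $\{-1,0,1\}^t$. On every axis-parallel line, join consecutive points by edges of length one and the two ends by an edge of length two. Using edges of length zero, join the grid points $0$ and $\delta$ to $o$, and the $i$th standard basis vector to $[u_i]$.

If (12) holds, then placing each grid point $\kappa$ at $\sum_i\kappa_iu_i$ realizes this gadget. Conversely, take any realization with $o$ at the origin. By equality in the triangle inequality, the middle point of each line is the midpoint of its ends. Thus each line in direction $i$ has a single unit step vector. Now consider three such lines that differ only in coordinate $i'$. The midpoint property in direction $i'$ shows that the middle step vector is the average of the other two. All three are unit vectors, so they coincide. Hence every step in direction $i$ equals $u_i$. The point $\kappa$ therefore lies at $\sum_i\kappa_iu_i$, and taking $\kappa=\delta$ gives (12).

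Each gadget has constant size, which gives the bound on the number of edges. The intended values prove (a), and the Gram matrix of $v_1,\dots,v_N$ proves (b). ∎

*Proof of Theorem 3.* Given $\mathcal V$, apply Theorem 1 with the parameter $\epsilon$. Then apply Lemma A.1 to the system (10) on matrices of order $2n$. By Theorem 1(a), the resulting graph has at most $c'L^{c'}r^{2+3\epsilon}$ edges, where $c'$ depends only on $\epsilon$.

The identity satisfies (10), so the graph is always realizable. We may therefore contract its edges of length zero without creating a loop of positive length or parallel edges of different lengths. After merging parallel edges, we obtain an equivalent graph with $m$ edges, all of length $1$ or $2$.

Choose $r\ge(c'L^{c'})^{1/\epsilon}$, polynomial in $L$. Then $m\le r^{2+4\epsilon}$, and so $m^{1/2-\epsilon}\le r$.

If $x\in\mathcal V$, the vector $(f(x),0)$ gives a rank-one solution of (10) with diagonal entries at most one. By Lemma A.1(a), the graph has a realization in $\mathbb R^3$. If $\mathcal V=\emptyset$, the proof of Theorem 2 shows that every positive semidefinite solution of (10) has rank greater than $r$. By Lemma A.1(b), the graph has no realization in dimension at most $r$. Proposition 1 completes the proof. ∎
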